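\documentclass[english,conference,final,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,dsfont,cite,float}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\Shat}{\widehat{S}}
\newcommand{\Ghat}{\widehat{\Gamma}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Bhat}{\widehat{\mathcal{B}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\pe}{P_{\mathrm{e}}}
\newcommand{\cS}{c_{\mathrm{S}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bernoulli}{\mathrm{Bernoulli}}

\begin{document}

\title{The Price of Not Retesting in \\ Noisy Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
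\maketitle

\begin{abstract}
In this paper, we ask how many items an adaptive group testing algorithm must go back to. We study exact recovery of $k=\Theta(p^{\theta})$ defectives among $p$ items, with $k$ known, under symmetric noise of a fixed known level $\rho$. The four-stage algorithm of Scarlett (2019) sets aside all but $o(p)$ items after its first stage, but its clean-up step then tests them again. We show that its number of tests can be matched while using only $o(p)$ items in more than one stage if and only if $\theta\le\theta_0(\rho)$, for an explicit $\theta_0(\rho)<1$. In the limit $\theta\to1$, restricting such items to a fraction $\phi+o(1)$ of the population multiplies the optimal number of tests by $\phi+e(1-\phi)$. We also determine the optimal leading constant, for every $\theta\in(0,1)$, when at most $L=p^{\beta+o(1)}=o(p)$ items may be tested after the first stage. The converse bounds hold for arbitrary designs and any number of stages. The matching algorithm uses at most four stages, but its decoder is not computationally efficient.
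\end{abstract}

\section{Introduction}

In group testing, one seeks a set $S$ of $k$ defective items in $\{1,\dotsc,p\}$ by testing pools of items. Under symmetric noise, a pool $T$ returns
\begin{equation}
 Y=\one\{T\cap S\neq\emptyset\}\oplus Z,\qquad Z\sim\Bernoulli(\rho), \label{eq:model}
\end{equation}
where $\rho\in(0,\frac12)$ and the noise is independent across tests. For $k=\Theta(p^\theta)$, Scarlett \cite{Sca19} gave an efficient four-stage algorithm that recovers $S$ using
\begin{equation}
 n=\bigg(\frac{k\log\frac pk}{C}+\frac{k\log k}{D}\bigg)(1+o(1)) \label{eq:sca}
\end{equation}
tests, where $C=\log2-H_2(\rho)$ and $D=(1-2\rho)\log\frac{1-\rho}{\rho}$.\footnote{Logarithms are natural, and $H_2$ is the binary entropy function.}

The first stage of that algorithm tests $k^{1+\epsilon}$ bins of items. The bins found positive hold a vanishing fraction of the population, and the later steps work inside them with one exception. The clean-up step (Step 2a in \cite{Sca19}) searches the rest of the population for missed defectives. It uses a negligible share of the tests, but it needs almost every item a second time. This is a real cost when retesting means storing a sample or calling a person back, and it is absent from Dorfman's original scheme \cite{Dor43}, which releases the members of a negative pool at once.

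Without noise, this cost is avoidable. One can test $k\sqrt{\log p}$ bins once each and run binary splitting \cite{Hwa72} on the $o(p)$ items in the positive bins, and the number of tests remains asymptotically optimal. In this paper, we determine when \eqref{eq:sca} admits the same improvement, and what the price is when it does not.

\subsection{Problem Setup}

The set $S$ is uniformly random among the sets of size $k=\Theta(p^\theta)$. The parameters $\theta\in(0,1)$ and $\rho$ are fixed, and $k$ and $\rho$ are known. An algorithm works in stages, choosing the tests of each stage from the outcomes of the earlier stages and its own randomness. The number of stages is unrestricted. It performs at most $n$ tests and outputs $\Shat$, and we require $\pe:=\PP[\Shat\ne S]\to0$ as $p\to\infty$.

We count retested items in two ways:
\begin{itemize}
\item An item is \emph{reused} if it is tested in two or more stages.
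\item An item is \emph{recalled} if it is tested in any stage other than the first.
\end{itemize}
Every reused item is recalled. A limit on reuse is the weaker restriction, since it lets the algorithm introduce new items at any time and pool them with old ones. In both cases the items may be selected adaptively.

The limit $L$ on reused or recalled items, like the limit $n$, must hold for every outcome sequence. Requiring the limits only with high probability (w.h.p., meaning with probability $1-o(1)$) is equivalent, since an algorithm can stop before exceeding them.

\subsection{Related work}

\noindent{\bf Information-theoretic limits.} Every adaptive algorithm needs $\frac1Ck\log\frac pk\,(1-o(1))$ tests \cite{Bal13}. It also needs $k\log k/\log\frac{1-\rho}{\rho}$ tests asymptotically if $|S|$ may be either $k$ or $k-1$ \cite{Sca18}. For constant prevalence, Hintze \emph{et al.} \cite{Hin24} found the exact adaptive and non-adaptive thresholds. None of these adaptive bounds depends on how many items are retested.

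\noindent{\bf Non-adaptive algorithms.} Approximate recovery is possible at capacity \cite{Sca16}, even in polynomial time \cite{Coj24}. For exact recovery, sharp thresholds for the Bernoulli and (near-)constant column weight designs are given in \cite{Che24,Coj24}. An algorithm that releases items after one stage must in effect find a superset of $S$. McMorrow and Scarlett \cite{McM25} found the optimal rate for that task in the noiseless case, for supersets of size $k^{1+o(1)}$.

\noindent{\bf Adaptive algorithms.} The bound \eqref{eq:sca} is slightly improved in \cite{Sca18} using exhaustive search, and is attained by noisy binary search in \cite{Teo22}. These algorithms, like the adaptive algorithm of \cite{Hin24}, return to almost the whole population. A different constraint, on the number of tests per item, is studied in \cite{Gan19}.

\subsection{Contributions}

We prove a converse bound under any limit on reuse. We also find the exact threshold when $o(p)$ items are reused, and under a recall limit $L=o(p)$ of any polynomial order. To our knowledge, these trade-offs have not been studied before. The proofs build on the following existing ideas.

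(i) The algorithm keeps the architecture of \cite{Sca19}: binning and channel coding, as in \cite{Cai17}, followed by a clean-up. It uses a threshold decoder in the style of \cite{Sca16}, and it imitates genie-aided likelihood ratios, as in \cite{Coj24,Hin24}. The new point is that the first-stage tests serve three purposes at once. They locate the defective bins, they justify releasing the other bins, and they supply part of the evidence that confirms each defective.

(ii) The converse removes one defective by a change of measure, as in \cite{Sca18,Hin24}. We stop this change of measure at the moment the item is retested, which brings $L$ into the bound. For polynomial $L$ we also prune the design and use a correlation inequality, following \cite{Ald19,Hin24}.

\section{Main Results} \label{sec:results}

All statements refer to the setup above. We begin with an explicit converse.

\begin{thm} \label{thm:reuse}
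Fix $\phi\in[0,1]$. Any algorithm with $\pe\to0$ that reuses at most $(\phi+o(1))p$ items satisfies
\begin{equation}
 n\ge\frac{k\log p+(e-1)(1-\phi)\,k\log k}{D}\,(1-o(1)). \label{eq:reuse}
\end{equation}
\end{thm}

Informally, an item can be released safely only after about $\frac1D\log k$ tests in which no other defective masks it. The constant $e$ appears because a pool of untested items contains exactly one defective with probability at most $\frac1e+o(1)$.

To state the exact threshold, define the following for $z,s,\beta\in[0,1]$:
\begin{align*}
 J(z)&=H_2\big(\rho+(1-2\rho)z\big)-H_2(\rho),\\
 m(s)&=\rho^s(1-\rho)^{1-s}+\rho^{1-s}(1-\rho)^s,\\
 \psi(z,s)&=-\log\big(1-z+z\,m(s)\big),\\
 \omega(s)&=s\theta+(1-s)(1-\beta),\\
 \Phi(z)&=\sup_{0<s<1}\frac{\psi(z,s)}{\omega(s)},\qquad F(z)=\Phi(z)\log\frac1z,
\end{align*}
with $F(0)=0$. The function $J$ is concave, with $J(z)=J(1-z)$ and $J(\frac12)=C$. The function $\psi(z,\cdot)$ is concave, with value $0$ and slope $Dz$ at $s=0$. Hence $\Phi(z)=Dz/\theta$ when $\beta=1$.

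Let $c^*(\theta,\beta)$ be the minimum of $a+b$ over $a,b\ge0$ and $z,w\in[0,1]$, subject to
\begin{align}
 aJ(z)+bJ(w)&\ge1-\theta, \label{eq:C1}\\
 D\big(az\log\tfrac1z+bw\big)&\ge1, \label{eq:C2}\\
 aF(z)&\ge1, \label{eq:C3}\\
 aJ(z)&\ge1-\max\{\theta,\beta\}. \label{eq:C4}
\end{align}
One should picture $ak\log p$ initial tests, each free of defectives with probability $z$, followed by $bk\log p$ tests, each containing a defective with probability $w$. The four constraints say, in order, that $S$ is located, that each defective is confirmed, that no defective is released, and that the initial tests narrow the search enough.

\begin{thm} \label{thm:exact}
Let $L=o(p)$ satisfy $\frac{\log(L+1)}{\log p}\to\beta\in[0,1]$.
\begin{enumerate}
\item[(i)] There is an algorithm with at most four stages that recalls at most $L$ items and attains $\pe\to0$ with $n=(c^*(\theta,\beta)+o(1))k\log p$.
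\item[(ii)] Any algorithm with $\pe\to0$ that recalls at most $L$ items has $n\ge(c^*(\theta,\beta)-o(1))k\log p$.
\item[(iii)] Any algorithm with $\pe\to0$ that reuses $o(p)$ items has $n\ge(c^*(\theta,1)-o(1))k\log p$.
\end{enumerate}
\end{thm}
\begin{proof}[Proofs of Theorems \ref{thm:reuse} and \ref{thm:exact}]
See Section \ref{sec:algo} for Theorem \ref{thm:exact}(i), and Section \ref{sec:conv} for the rest.
\end{proof}

Thus $c^*(\theta,1)$ is the optimal constant among algorithms that reuse $o(p)$ items, and introducing items gradually does not lower it. We now compare it with the constant $\cS(\theta)=\frac{1-\theta}{C}+\frac\theta D$ of \eqref{eq:sca}.

\begin{cor} \label{cor:main}
Let
\[
 \theta_0=\frac{D-C}{D+(e-2)C},\qquad \theta_1=\frac{D}{D+eJ(1/e)}.
\]
Then $\theta_1<\theta_0<1$, and the following hold.
\begin{enumerate}
\item[(i)] For $\theta\ge\theta_1$, the optimal number of tests with $o(p)$ reused items is $\frac1D\big(k\log\frac pk+e\,k\log k\big)(1+o(1))$.
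\item[(ii)] The difference $c^*(\theta,1)-\cS(\theta)$ has the same sign as $\theta-\theta_0$. For $\theta>\theta_0$, attaining \eqref{eq:sca} requires a reuse limit of at least
\begin{equation}
 \bigg(1-\frac{(1-\theta)(D-C)}{(e-1)\theta C}-o(1)\bigg)p. \label{eq:phi0}
\end{equation}
\item[(iii)] For $\theta\ge\theta_1$ and every $\phi$, the bound \eqref{eq:reuse} is attained to within $\big(\frac{\phi(1-\theta)}{C}+o(1)\big)k\log p$ tests.
\end{enumerate}
\end{cor}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

For the two noise levels plotted in \cite{Sca19}, $\theta_0\approx0.683$ at $\rho=0.11$ and $\theta_0\approx0.877$ at $\rho=10^{-4}$. Below $\theta_0$, one can dispense with the global clean-up and still use strictly fewer tests than \eqref{eq:sca}. Above $\theta_0$, matching \eqref{eq:sca} requires retesting a constant fraction of the population. This fraction is at least $76\%$ at $\rho=0.11$ and $\theta=0.9$, and it tends to one as $\theta\to1$. By part (iii), the optimal coefficient of $k\log p$ at reuse fraction $\phi$ tends to $(\phi+e(1-\phi))/D$ in that limit.

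\section{Algorithm and its Analysis} \label{sec:algo}

Write $\lambda=\log\frac{1-\rho}{\rho}$, and define the \emph{weight} of a test with outcome $Y$ to be $\lambda(2Y-1)$. Algorithm \ref{alg:main} outlines the procedure for $\beta>\theta$. For $\beta\le\theta$, a single simpler stage replaces Steps 2--4. If a step would exceed the limit on tests or recalls, the algorithm stops with an arbitrary output.

\begin{algorithm}
\caption{Testing with a recall limit (outline).} \label{alg:main}
\begin{enumerate}
\item[1.] Split the items into bins and test random unions of bins. Estimate the set of defective bins and give each bin a score. Release the bins with low scores and keep the others.
\item[2.] In each kept bin estimated to be defective, use a channel code to find a candidate item. Accept it if its combined score from Steps 1 and 2 is high.
\item[3.] Find all defectives among the kept items that were not accepted.
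\item[4.] Individually test each accepted item that shares a bin with a defective found in Step 3.
\end{enumerate}
\end{algorithm}

{\bf Choice of parameters.} Take an optimal $(a,b,z,w)$. By \eqref{eq:C3}, $a>0$ and $z\in(0,1)$. After an arbitrarily small increase in $a$ and $b$ and a small change in $w$, all four constraints are strict, $b>0$, and $w\in(0,1)$. If $\beta=1$, they remain strict for some $\beta'<1$, and $L\ge p^{\beta'}$ for large $p$. We may therefore assume $\beta<1$.

Put $\nu=\log\frac1z$, and choose $s\in(0,1)$ and $\epsilon>0$ with
\begin{equation}
 a\nu\psi(z,s)>\omega(s)+3\epsilon,\quad D(a\nu z+bw)>1+3\epsilon. \label{eq:slack}
\end{equation}
If $\beta\le\theta$, set $\gamma=0$. Otherwise, \eqref{eq:C1} and \eqref{eq:C4} let us choose $\gamma>0$ with
\begin{equation}
 1-\theta-aJ(z)<\gamma<\min\{\beta-\theta,\,bJ(w)\}. \label{eq:gamma}
\end{equation}
In both cases, $0<1-\theta-\gamma<aJ(z)$.

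{\bf Design of the first stage.} Split the items into $B$ bins of size $M=\lceil p^\gamma\rceil$, the last possibly smaller, so that $B/k=\Theta(p^{1-\theta-\gamma})$. Call a bin \emph{defective} if it meets $S$, and \emph{clean} otherwise. The expected number of defectives that share a bin is at most $k^2M/p=o(k)$. We condition on a set $S$ for which this number is $o(k)$, so that the set $\Bc^*$ of defective bins has size between $k-o(k)$ and $k$.

The first stage has $d=\lceil a\nu\log p\rceil$ layers of $K=\lceil k/\nu\rceil$ tests. In each layer, each bin independently joins one uniformly random test. This uses $(a+o(1))k\log p$ tests. The following lemma is proved in Appendix \ref{app:approx}.

\begin{lem} \label{lem:approx}
Fix $\eta>0$ and $\alpha\in(0,\frac12)$. From any fixed $d'\le d$ layers with $d'KJ(z)\ge(1+\eta)k\log\frac Bk$, one can compute a set $\Bhat$ of at most $k$ bins such that $|\Bhat\triangle\Bc^*|\le3\alpha k$ w.h.p.
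\end{lem}

{\bf Scoring the bins.} Let $\Gamma_v$ be the total weight of the first-stage tests that contain bin $v$ and no other member of $\Bc^*$. We estimate these scores by sample splitting. Divide the layers into a constant number $r$ of nearly equal groups, with $r$ large enough that Lemma \ref{lem:approx} applies when any one group is omitted. Let $\Bhat_i$ be the estimate that omits group $i$. Define $\Ghat_v$ like $\Gamma_v$, but with $\Bhat_i$ in place of $\Bc^*$ in the layers of group $i$.

The design of group $i$ is independent of $\Bhat_i$. A layer of this group contributes differently to $\Ghat_v$ and $\Gamma_v$ only if $v$ shares its test with another bin from $\Bhat_i\triangle\Bc^*$, and the difference is then at most $\lambda$. Given that $|\Bhat_i\triangle\Bc^*|\le3\alpha k$, the number of such layers is dominated by $\mathrm{Binomial}(d,3\alpha\nu)$. It exceeds $x=\frac{\epsilon\log p}{r\lambda}$ with probability at most $(3e\alpha\nu d/x)^x$, which is at most $p^{-2}$ for all small enough $\alpha$. Hence, w.h.p.,
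\begin{equation}
 |\Ghat_v-\Gamma_v|\le\epsilon\log p\quad\text{for all } v. \label{eq:scores}
\end{equation}

{\bf Releasing items.} The layers contribute independently to $\Gamma_v$, and each is counted with probability $z+o(1)$. A counted weight $\zeta$ satisfies $\EE[e^{s\zeta}]=m(s)$ if $v$ is clean, and $\EE[e^{-(1-s)\zeta}]=m(s)$ if $v$ is defective. Also, $m(s)=m(1-s)$. For $s'\in\{s,1-s\}$, any real $x$, and large $p$, the Chernoff bound and \eqref{eq:slack} give
\begin{align}
 \PP[\Gamma_v\ge(x-\epsilon)\log p]&\le p^{-s'x-\omega(s)-2\epsilon}, \label{eq:ch0}\\
 \PP[\Gamma_v\le(x+\epsilon)\log p]&\le p^{(1-s')x-\omega(s)-2\epsilon}, \label{eq:ch1}
\end{align}
for clean and defective $v$, respectively.

We release the bins with $\Ghat_v<(1-\beta-\theta)\log p$ and declare their items non-defective. With $x=1-\beta-\theta$ and $s'=s$, the two bounds equal $p^{\beta-1-2\epsilon}$ and $p^{-\theta-2\epsilon}$. By \eqref{eq:scores} and Markov's inequality, w.h.p.\ no defective is released, and at most $p^{\beta-\epsilon}$ items from clean bins are kept.

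{\bf The case $\beta\le\theta$.} Here the bins are single items. Let $x=1+\beta-\theta$, and declare defective the items with $\Ghat_v\ge x\log p$. For $s'=\max\{s,1-s\}$,
\begin{align*}
 \omega(s)&=\theta-\beta+s\beta+(1-s)(1-\theta)\\
 &\ge\theta-\beta+(1-s')x=1-s'x.
\end{align*}
Thus \eqref{eq:ch0} is at most $p^{-1-2\epsilon}$, and \eqref{eq:ch1} is at most $p^{\beta-\theta-2\epsilon}$. So w.h.p.\ every declaration is correct, and at most $2p^{\beta-\epsilon}$ items are undecided. For large $p$ this respects the limit $L$; if $\beta=0$, no item is undecided. A second stage tests each undecided item $O(\log p)$ times and takes a majority vote. This uses $o(k)$ tests and completes the proof in this case.

From now on, let $\beta>\theta$. By \eqref{eq:gamma}, at most $kM+p^{\beta-\epsilon}\le L$ items are kept, and all later tests use only kept items.

{\bf Analysis of the second stage.} In each kept bin $v\in\Bhat_1$, run $\lceil b\log p\rceil$ tests, including each item of the bin in each test independently with probability $w$. If the bin has exactly one defective, this is a random code for the binary symmetric channel, with rate tending to $\gamma/b<J(w)$. By the channel coding theorem, maximum-likelihood decoding returns the defective with probability $1-o(1)$.

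Let $\Gamma'_j$ be the total weight of the second-stage tests containing item $j$, which is zero if there are none. We accept the decoded item $j$ of bin $v$ if $\Ghat_v+\Gamma'_j\ge(1+2\epsilon)\log p$.

If $j$ lies in a clean bin $v$, then $\EE[e^{\Gamma_v+\Gamma'_j}]=1$, as follows from $m(1)=1$ by first conditioning on the first stage. So $\Gamma_v+\Gamma'_j\ge(1+\epsilon)\log p$ has probability at most $p^{-1-\epsilon}$. By \eqref{eq:scores} and a union bound, w.h.p.\ every accepted item lies in a defective bin.

If $j$ is the only defective in bin $v$, then $\Gamma_v/\log p\to Da\nu z$ in probability. Given that $v$ is tested in this stage, also $\Gamma'_j/\log p\to Dbw$ in probability. By \eqref{eq:slack}, \eqref{eq:scores}, Lemma \ref{lem:approx} and Markov's inequality, w.h.p.\ all but at most $\bar k=\lceil4\alpha k\rceil$ defectives are accepted.

{\bf Analysis of the last two stages.} The third stage applies NCOMP \cite{Cha14} to the kept items that were not accepted. Each joins each test independently with probability $1/(2\bar k)$. A test containing a given item is positive with probability $1-\rho$ if the item is defective, and with probability at most $\frac12$ otherwise. We threshold each item's fraction of positive tests halfway between these values. By Chernoff bounds, $O(\bar k\log p)$ tests classify all these items correctly w.h.p., with an implied constant depending only on $\rho$.

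At most $\bar k$ accepted items share a bin with a defective found in the third stage. The fourth stage classifies each of them by a majority vote over $O(\log p)$ individual tests. Any other accepted item lies in a defective bin whose remaining items are all non-defective, so it is defective.

{\bf Wrapping up.} The algorithm recovers $S$ w.h.p.\ using $(a+b+O(\alpha)+o(1))k\log p$ tests. Letting $\alpha$ and the initial perturbation vanish slowly proves Theorem \ref{thm:exact}(i). The analysis is unchanged if the true number of defectives is anywhere between $k-o(k)$ and the design parameter $k$.

\section{Converse Analysis} \label{sec:conv}

Fix an algorithm with $\pe\to0$. We may assume that $n=O(k\log p)$ and, by fixing its randomness, that it is deterministic. Padding with empty tests, we let it perform exactly $n$ tests $T_1,\dotsc,T_n$, with outcomes $\Yv=(Y_1,\dotsc,Y_n)$.

To treat both constraints together, we permanently \emph{flag} items at the start of each stage:
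\begin{itemize}
\item Under a recall limit, an item is flagged when it is about to be tested in a stage other than the first. Put $L'=L$.
\item Under a reuse limit, an item is flagged when it is about to be reused. In addition, once fewer than $p/\log p$ items remain untested, they are all flagged. Put $L'=L+p/\log p$.
\end{itemize}
In both cases, flags are determined by earlier outcomes, and at most $L'$ items are flagged. The tests that contain an item while it is unflagged all lie in the first stage in which it is tested.

A test is \emph{solo} for $j\in S$ if $j$ is its only defective. It is an \emph{early} solo test if $j$ is also unflagged at that time. Let $\Lambda_j$ be the total weight of the solo tests for $j$. Let $\Lambda_j^-$ and $G_j$ be the total weight and the number of the early ones. Let $N$ be the total number of solo tests.

\subsection{A Stopped Change of Measure}

\begin{lem} \label{lem:com}
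With $\xi=\frac{k}{p-k+1}$, we have
\begin{align}
 \EE\Big[\one\{\Shat=S\}\sum_{j\in S}e^{-\Lambda_j}\Big]&\le\xi, \label{eq:com1}\\
 \EE\Big[\one\{\Shat=S\}\sum_{j\in S}e^{-\Lambda_j^-}\Big]&\le\xi(L'+1). \label{eq:com2}
\end{align}
\end{lem}
\begin{proof}
Let $P_A$ be the law of $\Yv$ when the algorithm is run with defective set $A$, of any size. Then $P_S(\mathbf y)e^{-\Lambda_j}=P_{S\setminus\{j\}}(\mathbf y)$. The left side of \eqref{eq:com1} therefore equals
\[
 \binom pk^{-1}\sum_{|A|=k-1}\ \sum_{j\notin A}P_A\big[\Shat=A\cup\{j\}\big].
\]
The inner sum is at most one, and $\binom p{k-1}/\binom pk=\xi$.

For \eqref{eq:com2}, partition the event that $j$ is ever flagged according to the outcomes seen before it is flagged. The likelihood ratio of such a prefix under $P_{S\setminus\{j\}}$ and $P_S$ is $e^{-\Lambda_j^-}$. Hence
\[
 \EE\big[e^{-\Lambda_j^-}\one\{j\text{ flagged}\}\,\big|\,S\big]=P_{S\setminus\{j\}}[j\text{ flagged}].
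\]
Summing as before, flagged items contribute at most $\xi L'$. Items that are never flagged have $\Lambda_j^-=\Lambda_j$, so they contribute at most $\xi$ by \eqref{eq:com1}.
\end{proof}

\begin{lem} \label{lem:solo}
We have $D\,\EE[N]\ge(1-o(1))k\log p$. If $L'\le(\phi+o(1))p$, then also $D\,\EE[\sum_{j\in S}G_j]\ge(1-\phi-o(1))k\log k$.
\end{lem}
\begin{proof}
By \eqref{eq:com1} and Markov's inequality, $\sum_{j\in S}e^{-\Lambda_j}\le\xi\log p$ w.h.p. Jensen's inequality then gives $\sum_{j\in S}\Lambda_j\ge(1-o(1))k\log p$. The weight of a solo test has conditional mean $D$, so $\sum_{j\in S}\Lambda_j-DN$ is a sum of $n$ bounded martingale differences. It is thus $o(k\log p)$ w.h.p., which proves the first claim.

For the second, fix a small $\epsilon>0$, let $g=(1-2\epsilon)\frac{\log k}D$, and put
\[
 W_j=e^{-\Lambda_j^-}\,\one\big\{G_j\le g,\ e^{-\Lambda_j^-}\le k^{1-\epsilon}\big\}.
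\]
If $j$ is never tested while unflagged, then $G_j=0$ and $W_j=1$, and we set $\mu_j=1$. Otherwise, let $\mu_j$ be the mean of $W_j$ given $S$ and the outcomes before the stage in which $j$ is first tested. This conditioning determines $G_j$.

If $G_j\le g$, a change of measure shows that $\mu_j$ is the probability that a sum of $G_j$ independent $\pm\lambda$ variables, each with mean $D$, is at most $(1-\epsilon)\log k$. By Chebyshev's inequality, $\mu_j=(1-o(1))\one\{G_j\le g\}$ uniformly.

The $W_j$ belonging to one stage are conditionally independent, since they depend on disjoint tests. Their conditional second moments are at most $k^{1-\epsilon}$. Summing martingale differences over the stages gives $\EE[(\sum_{j\in S}(W_j-\mu_j))^2]\le k^{2-\epsilon}$. Since $\sum_{j\in S}\mu_j\le k$, \eqref{eq:com2} now yields
\[
 \EE\Big[\sum_{j\in S}\mu_j\Big]\le\xi(L'+1)+k\pe+k^{1-\epsilon/2}\le(\phi+o(1))k.
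\]
So on average at least $(1-\phi-o(1))k$ defectives have $G_j>g$. As $\epsilon$ is arbitrary, the claim follows.
\end{proof}

\subsection{Limits on Reuse} \label{sec:reuse}

{\bf Analysis of a single test.} The following applies under either flagging rule. Let $\Yc_t$ denote the outcomes of the stages before test $t$, and suppose that $T_t$ has $f_t$ unflagged items. Define
\[
 \nu_t=f_tk/p,\qquad z_t=e^{-\nu_t},\qquad y_t=z_t(1-w_t),
\]
where $w_t$ is the probability, given $\Yc_t$, that $T_t$ contains a flagged defective. We claim that
\begin{align}
 \PP[T_t\cap S=\emptyset\mid\Yc_t]&=y_t, \label{eq:t0}\\
 \PP[t\text{ is solo and early}\mid\Yc_t]&=\nu_ty_t, \label{eq:t1}\\
 \PP[t\text{ is solo and not early}\mid\Yc_t]&\le z_t-y_t, \label{eq:t2}
\end{align}
up to errors whose expected absolute value is $o(1)$, uniformly in $t$.

This is immediate when $f_t=0$. Otherwise, the stage starts with $p'\ge p/\log p$ untested items, of which $k'$, say, are defective. The unflagged items of $T_t$ are untested, and its flagged items have all been tested before.

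List all items in order of first use, breaking ties by label and placing never-tested items last. Given the noise variables, the next item in the list is determined by the statuses of the earlier ones. The statuses in this order thus form a uniformly random arrangement of $k$ ones and $p-k$ zeros. The Chernoff bound for the hypergeometric law, with a union bound over all suffixes of length at least $p/\log p$, gives $k'/p'=(1+o(1))k/p$ w.h.p., simultaneously for all such stages.

Now condition on $\Yc_t$ and on the statuses of all previously tested items. This determines $k'$, and it determines whether $T_t$ has a flagged defective. The number of unflagged defectives in $T_t$ is hypergeometric with parameters $(p',k',f_t)$. When $k'/p'=(1+o(1))k/p$, it equals zero and one with probabilities $z_t+o(1)$ and $\nu_tz_t+o(1)$. This holds uniformly in $f_t$, by the Poisson limit for bounded $\nu_t$ and Chebyshev's inequality for large $\nu_t$. Averaging over the statuses proves \eqref{eq:t0}--\eqref{eq:t2}.

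{\bf Mixing old and new items does not help.} Choose $\pi_t\in[0,1]$ with $z_t=y_t^{\pi_t}$, or take $\pi_t=0$ if $y_t=0$. Since $y^\pi\le1-\pi+\pi y$,
\begin{equation}
 \nu_ty_t=\pi_ty_t\log\tfrac1{y_t},\quad z_t-y_t\le(1-\pi_t)(1-y_t). \label{eq:split}
\end{equation}
In words, test $t$ is no better than a fraction $\pi_t$ of a test on new items plus a fraction $1-\pi_t$ of a test on old items. Accordingly, define $a$ and $b$ by
\[
 ak\log p=\sum_t\EE[\pi_t],\qquad bk\log p=\sum_t\EE[1-\pi_t],
\]
so that $n=(a+b)k\log p$. Let $z$ be the $\pi_t$-weighted mean of $y_t$, and let $w$ be the $(1-\pi_t)$-weighted mean of $1-y_t$. Both means are taken over $t$ and the outcomes.

Fano's inequality gives $I(S;\Yv)\ge(1-\theta-o(1))k\log p$. On the other hand, by \eqref{eq:t0},
\[
 I(S;\Yv)\le\sum_t\big(H(Y_t|\Yc_t)-H_2(\rho)\big)=\sum_t\EE[J(y_t)]+o(n).
\]
By the concavity and symmetry of $J$, constraint \eqref{eq:C1} holds up to $o(1)$. Next, combine Lemma \ref{lem:solo} with \eqref{eq:t1}--\eqref{eq:split} and the concavity of $y\log\frac1y$. This shows that \eqref{eq:C2} holds up to $o(1)$ and, if $L'\le(\phi+o(1))p$, that
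\begin{equation}
 Daz\log\tfrac1z\ge(1-\phi)\theta-o(1). \label{eq:C3phi}
\end{equation}

{\bf Wrapping up.} Since $z\log\frac1z\le\frac1e$ and $w\le1$,
\begin{align*}
 a+b&\ge(e-1)az\log\tfrac1z+\big(az\log\tfrac1z+bw\big)\\
 &\ge\frac{(e-1)(1-\phi)\theta+1}{D}-o(1),
\end{align*}
which is Theorem \ref{thm:reuse}. For $\phi=0$, \eqref{eq:C3phi} is constraint \eqref{eq:C3} with $\beta=1$, and \eqref{eq:C4} is vacuous. Every limit point of $(a,b,z,w)$ is then feasible, which proves Theorem \ref{thm:exact}(iii). Since reused items are recalled, Theorem \ref{thm:exact}(ii) follows for $\beta=1$.

\subsection{Polynomial Limits on Recall}

We now prove Theorem \ref{thm:exact}(ii) for $\beta<1$, using the recall rule for flags.

{\bf Pruning the first stage.} A test known to contain a defective can be simulated by flipping the outcome of an empty test. W.h.p., every first-stage test with more than $\frac pk\log^2p$ items contains a defective. Simulating these tests therefore changes $\pe$ by $o(1)$.

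The first-stage pools now have total size $O(p\log^3p)$. So the set $\Hc$ of items lying in more than $\Delta=\lceil\log^4p\rceil$ of them has size $O(p/\log p)$. By Markov's inequality, some value of $S\cap\Hc$ has size $o(k)$ and conditional error probability $o(1)$. Fix this value, simulate every test that meets it, and delete $\Hc$.

We obtain an algorithm for $p-o(p)$ items and $k-o(k)$ uniformly placed defectives, with the same $n$ and $L$. Renaming these two numbers $p$ and $k$, we may assume that each item lies in at most $\Delta$ first-stage tests.

Let the first stage have $n_1$ tests, with outcomes $\Yv_1$. In Section \ref{sec:reuse} we can take $\pi_t=1$ for $t\le n_1$ and $\pi_t=0$ otherwise. So \eqref{eq:C1} and \eqref{eq:C2} hold up to $o(1)$, where $ak\log p=n_1$ and $z$ is the mean of $z_t=e^{-|T_t|k/p}$ over $t\le n_1$. It remains to prove \eqref{eq:C3} and \eqref{eq:C4} up to $o(1)$, since every limit point of $(a,b,z,w)$ is then feasible.

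{\bf Proof of \eqref{eq:C4}.} List the statuses of the recalled items in order of recall, and pad the list with zeros to length $L$. It has at most $k$ ones, so it takes at most $(e(L+k)/k)^k$ values. The later outcomes are determined by this list, $\Yv_1$, and the later noise, and that noise is independent of $(S,\Yv_1)$. Hence
\[
 I(S;\Yv)\le n_1J(z)+o(n)+k\log\frac{e(L+k)}{k},
\]
and Fano's inequality gives \eqref{eq:C4}.

{\bf Proof of \eqref{eq:C3}.} Appendix \ref{app:conc} shows that $F$ is continuous and concave. It therefore suffices to derive a contradiction from the assumption that, for some $\epsilon>0$ and infinitely many $p$,
\[
 \sum_{t\le n_1}F(z_t)\le(1-2\epsilon)k\log p.
\]
Below, $t\ni j$ ranges over the first-stage tests containing $j$. Since $F(z_t)=\frac kp|T_t|\Phi(z_t)$, Markov's inequality shows that at least $\epsilon p$ items $j$ satisfy
\begin{equation}
 \sum_{t\ni j}\Phi(z_t)\le(1-\epsilon)\log p. \label{eq:weak}
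\end{equation}

Let $\tau=-\log(\xi(L+1))=(1-\beta-\theta+o(1))\log p$, and put
\[
 W=\sum_{j\in S}\min\big\{1,e^{\tau-\Lambda_j^-}\big\}.
\]
By \eqref{eq:com2}, $\EE[\one\{\Shat=S\}W]\le1$. We show that $W\to\infty$ in probability, which contradicts $\pe\to0$.

Given $S$, the terms of $W$ are independent and lie in $[0,1]$. Their means are $h(G_j)$, where
\[
 h(g)=\sum_{\mathbf y\in\{0,1\}^g}\min\big\{R_1^g(\mathbf y),e^\tau R_0^g(\mathbf y)\big\}
\]
and $R_u^g$ is the law of $g$ independent copies of $u\oplus Z$. So it suffices to show that $V(S)=\sum_{j\in S}h(G_j)\to\infty$ in probability.

Summing over the last coordinate shows that $h$ is non-increasing. Thus $V$ can only grow when items are added to $S$. If each item is instead defective independently with probability $q=k/p$, then $\PP[|S|\le k]$ is bounded away from zero. By monotonicity, it suffices to prove $V\to\infty$ in probability under this product law, which we use from now on.

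{\bf Variance of $V$.} Call two defectives adjacent if they are the only defectives in some first-stage test. This graph has degrees at most $\Delta$, and removing $i$ from $S$ changes only the terms of $V$ belonging to $i$ and its neighbors. Hence each difference $V(S)-V(S\setminus\{i\})$ lies in $[0,\Delta+1]$, and these differences sum to at most $(\Delta+1)V(S)$. The Efron--Stein inequality \cite[Thm.~3.1]{Bou13} gives
\[
 \Var[V]\le\EE\Big[\sum_{i\in S}\big(V(S)-V(S\setminus\{i\})\big)^2\Big]\le(\Delta+1)^2\,\EE[V].
\]
By Chebyshev's inequality, it remains to show $\EE[V]\ge p^{\Omega(1)}$.

{\bf Mean of $V$.} Fix an item $j$ satisfying \eqref{eq:weak}, and condition on $j\in S$. Then $G_j=\sum_{t\ni j}E_t$, where $E_t$ indicates that $T_t\setminus\{j\}$ has no defective. Its mean is $z'_t=(1-q)^{|T_t|-1}\le z_t/(1-q)$. Let $G'_j$ be a sum of independent indicators with the same means.

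We compare the two sums in convex order, as in \cite{Den01}. Let $f$ be convex, and let $X$ be the sum of the indicators other than $E_t$. Then
\[
 f(X+E_t)=f(X)+E_t\big(f(X+1)-f(X)\big).
\]
Both factors in the last term are non-increasing in $S$, so they are non-negatively correlated by Harris's inequality \cite[Thm.~2.15]{Bou13}. Replacing the $E_t$ by independent copies one at a time, while conditioning on the copies already made, gives $\EE[f(G_j)]\ge\EE[f(G'_j)]$.

The choice $f(x)=\max\{g+1-x,0\}$ yields $(\Delta+1)\PP[G_j\le g]\ge\PP[G'_j\le g]$ for all integers $0\le g\le\Delta$. Since $h$ is non-negative and non-increasing,
\begin{equation}
 (\Delta+1)\,\EE[h(G_j)]\ge\EE[h(G'_j)]=\sum\min\{Q_1,e^\tau Q_0\}. \label{eq:cx}
\end{equation}
Here $Q_u$ is the law of independent symbols indexed by $t\ni j$, each equal to $u\oplus Z$ with probability $z'_t$ and erased otherwise. The sum is over all symbol sequences.

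We bound this sum by exponential tilting \cite{Sha67}. For $s\in[0,1]$, let
\[
 \Psi(s)=\sum_{t\ni j}\psi(z'_t,s),\quad \Lambda=\log\frac{Q_1}{Q_0},\quad Q_s=Q_0e^{s\Lambda+\Psi(s)}.
\]
Then $Q_s$ is a product probability law, with expectation denoted by $\EE_s$. The right side of \eqref{eq:cx} equals
\[
 e^{(1-s)\tau-\Psi(s)}\,\EE_s\Big[\min\big\{e^{(1-s)(\Lambda-\tau)},e^{-s(\Lambda-\tau)}\big\}\Big].
\]
Take $s=0$ if $\EE_0[\Lambda]\ge\tau$, and $s=1$ if $\EE_1[\Lambda]\le\tau$. Otherwise, choose $s$ with $\EE_s[\Lambda]=\tau$. In each case the minimum is at least $e^{-|\Lambda-\EE_s[\Lambda]|}$. By Jensen's inequality, its mean is at least $\exp(-\sqrt{\Var_s[\Lambda]})$.

The function $\psi$ is non-decreasing and uniformly Lipschitz in its first argument. So \eqref{eq:weak} gives, for all $s\in[0,1]$,
\[
 \Psi(s)\le(1-\epsilon)\omega(s)\log p+O(q\Delta).
\]
Since $m(s)\le1$, symbol $t$ is unerased under $Q_s$ with probability at most $z'_t$. Therefore
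\[
 \Var_s[\Lambda]\le\lambda^2\sum_{t\ni j}z'_t\le\frac{\lambda^2\Psi(\frac12)}{1-m(\frac12)}=O(\log p).
\]
Finally, $(1-s)\tau=(\omega(s)-\theta+o(1))\log p$. Combining these estimates with \eqref{eq:cx},
\[
 \EE[h(G_j)]\ge p^{-\theta+\epsilon\min\{\theta,1-\beta\}-o(1)}.
\]
There are at least $\epsilon p$ such items, each defective with probability $k/p$. Hence $\EE[V]\ge p^{\Omega(1)}$, which completes the proof of Theorem \ref{thm:exact}(ii).

\subsection{Discussion: Decoding Time and Limitations}

The results leave the following points open:
\begin{itemize}
\item Lemma \ref{lem:approx} uses exhaustive search, while the rest of the algorithm runs in time polynomial in $p$. Spatial coupling \cite{Coj24} is a natural candidate for removing the search, but we have not proved that it attains $c^*(\theta,\beta)$.
\item For fixed $\theta$ and a reuse fraction $\phi>0$, we do not determine the optimal constant. Corollary \ref{cor:main}(iii) pins it down only as $\theta\to1$.
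\item For $\beta<1$, the exact threshold concerns recalled items. We do not know whether it stays the same when the limit applies only to reused items.
\end{itemize}

\appendices

\section{Approximate Recovery of the Bins} \label{app:approx}

We prove Lemma \ref{lem:approx} by adapting the threshold decoder of \cite{Sca16}. Let $\Yv$ now denote the $n'=d'K=\Theta(k\log p)$ outcomes of the given layers. For a set $A$ of bins, let $U_A\in\{0,1\}^{n'}$ indicate the tests that meet $A$. These vectors are independent for disjoint sets.

Let $\widetilde U_\ell$ have i.i.d.\ $\Bernoulli(1-e^{-\ell/K})$ entries. This is the pattern produced by $\mathrm{Poisson}(\ell)$ bins in each layer. For $1\le\ell\le k$, such a count equals $\ell$ with probability at least $1/(e\sqrt k)$. So for $|A|\le k$, the law of $U_A$ is at most $\kappa=(e\sqrt k)^{d'}=e^{o(k)}$ times that of $\widetilde U_{|A|}$.

Let $P(\mathbf y|\mathbf u)$ be the law of $n'$ uses of the noisy channel, and define
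\[
 \imath_\ell(\mathbf u_0,\mathbf u_1,\mathbf y)=\log\frac{P(\mathbf y|\mathbf u_0\vee\mathbf u_1)}{\EE[P(\mathbf y|\mathbf u_0\vee\widetilde U_\ell)]}.
\]
The decoder outputs any $A$ with $(1-\alpha)k\le|A|\le k$ such that every $A_1\subseteq A$ of size $\ell\ge\alpha k$ satisfies
\begin{equation}
 \imath_\ell(U_{A\setminus A_1},U_{A_1},\Yv)\ge\big(1+\tfrac\eta2\big)\ell\log\tfrac Bk. \label{eq:thr}
\end{equation}
If there is no such set, it outputs the empty set.

{\bf Distant sets fail.} Suppose that $A_1=A\setminus\Bc^*$ has size $\ell\ge\alpha k$. Then $U_{A_1}$ is independent of $(U_{A\setminus A_1},\Yv)$. By Markov's inequality, \eqref{eq:thr} has probability at most $\kappa(B/k)^{-(1+\eta/2)\ell}$. There are at most $2^k(eB/(\alpha k))^\ell$ such sets for each $\ell$. The union bound is $e^{O(k)}(B/k)^{-\eta\alpha k/2}\to0$. So w.h.p.\ any passing set has $|A\setminus\Bc^*|<\alpha k$, and hence $|A\triangle\Bc^*|\le3\alpha k$.

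{\bf The true set passes.} Let $\chi(x)=e^xJ(e^{-x})$. With $y=e^{-x}$ and $u=\rho+(1-2\rho)y$,
\begin{align*}
 y\chi''(x)&=J(y)-yJ'(y)+y^2J''(y)\\
 &=D_2(\rho\|u)-\frac{(u-\rho)^2}{u(1-u)}\le0,
\end{align*}
because the binary relative entropy $D_2$ is at most the chi-squared divergence. Thus $\chi$ is concave, with $\chi(0)=0$.

Fix $A_1\subseteq\Bc^*$ of size $\ell\ge\alpha k$. Replace $U_{A_1}$ and $U_{\Bc^*\setminus A_1}$ by their i.i.d.\ versions, at the cost of a factor $\kappa^2$ in probability. Then $\imath_\ell$ is a sum of $n'$ i.i.d.\ terms in $[-\lambda,\lambda]$, each with mean
\[
 e^{-|\Bc^*|/K}\chi\big(\tfrac\ell K\big)\ge e^{-k/K}\tfrac\ell k\,\chi\big(\tfrac kK\big)=\tfrac\ell k\big(J(z)+o(1)\big).
\]
The mean of the sum exceeds the threshold in \eqref{eq:thr} by $\Omega(n')$. By Hoeffding's inequality, \eqref{eq:thr} fails with probability at most $\kappa^2e^{-\Omega(k\log p)}$. A union bound over the at most $2^k$ choices of $A_1$ completes the proof.

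\section{Concavity of $F$} \label{app:conc}

For $\beta=1$, we have $F(z)=\frac D\theta z\log\frac1z$. Let $\beta<1$, so that $\omega$ is affine and positive on $[0,1]$. Then $\Phi$ is continuous and $\Phi(z)=O(z)$, so $F$ is continuous.

Fix $z\in(0,1)$, and use subscripts for partial derivatives. Put $x=z(1-m)$ and $r=\frac1{1-x}$, so that $\psi=\log r$ and $x\le\psi\le xr$. Direct differentiation gives
\[
 z\psi_z=xr,\quad z^2\psi_{zz}=x^2r^2,\quad \psi_s=-zm'r,\quad\psi_{zs}=-m'r^2.
\]
Since $m''=\lambda^2m$ and $|m'|<\lambda m$,
\[
 -\psi_{ss}=zm''r-z^2(m')^2r^2>\frac{z(1-z)(m')^2r^2}{m}.
\]
Thus $\psi$ is strictly concave in $s$, and it vanishes at $s=0$ and $s=1$. It follows that $\psi/\omega$ has a unique maximizer in $s$, which is interior and non-degenerate. By the implicit function theorem, $\Phi$ is smooth.

At the maximizer, $\omega'/\omega=\psi_s/\psi$, $\omega\Phi=\psi$, $\omega\Phi'=\psi_z$, and
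\[
 \omega\Phi''=\psi_{zz}+\frac{(\psi_{zs}-\psi_z\psi_s/\psi)^2}{-\psi_{ss}}.
\]
The numerator equals $(m')^2r^4(1-x/\psi)^2$, and $0\le1-x/\psi\le x$. Hence
\[
 \omega z^2\Phi''\le x^2r^2\Big(1+\frac{zm}{1-z}\Big)=\frac{x^2r}{1-z}.
\]
Since $z^2F''=\Phi-2z\Phi'+z^2\Phi''\log\frac1z$, we obtain
\[
 \omega z^2F''\le xr\Big(-1+\frac{x\log\frac1z}{1-z}\Big)\le0,
\]
using $x\log\frac1z\le z\log\frac1z\le1-z$.

\section{Proof of Corollary \ref{cor:main}} \label{app:cor}

With $t=1-2\rho$, we have
\[
 C-J(z)=\sum_{i\ge1}\frac{(t(1-2z))^{2i}}{2i(2i-1)},\qquad D=\sum_{i\ge1}\frac{2t^{2i}}{2i-1}.
\]
Comparing terms, and using $J(0)=0$, gives $D\ge4C$ and $J(z)\ge4z(1-z)C$. Therefore
\[
 \frac{\theta_1}{1-\theta_1}=\frac{D}{eJ(1/e)}\le\frac{eD/4}{(e-1)C}<\frac{D-C}{(e-1)C}=\frac{\theta_0}{1-\theta_0}.
\]

{\bf Part (i).} Let $\bar c(\theta)=(1+(e-1)\theta)/D$. For $\theta\ge\theta_1$ and $\beta=1$, the point $(a,b,z,w)=(\frac{e\theta}D,\frac{1-\theta}D,\frac1e,1)$ is feasible. Its value $\bar c(\theta)$ matches Theorem \ref{thm:reuse} with $\phi=0$.

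{\bf Part (ii).} The difference $\bar c(\theta)-\cS(\theta)$ is affine and increasing in $\theta$, and it vanishes at $\theta_0$. This settles the sign for $\theta\ge\theta_1$. For $\theta=r\theta_1$ with $r\in(0,1)$, let $b_1=r(1-\theta_1)/D$ and $b_2=(1-r)/C$, and take
\[
 a=\frac{e\theta}D,\quad z=\frac1e,\quad b=b_1+b_2,\quad w=\frac{b_1+b_2/2}{b}.
\]
Then $aJ(z)=r(1-\theta_1)$, and $bJ(w)\ge1-r$ by concavity, so \eqref{eq:C1} holds. The left side of \eqref{eq:C2} is $r+(1-r)\frac D{2C}\ge1$, and \eqref{eq:C3} holds with equality. The value is $r\bar c(\theta_1)+(1-r)\cS(0)<\cS(\theta)$. Finally, \eqref{eq:phi0} follows by comparing \eqref{eq:sca} with \eqref{eq:reuse} and solving for $\phi$.

{\bf Part (iii).} The cases $\phi=0$ and $\phi=1$ follow from part (i) and from \eqref{eq:sca}. Otherwise, set aside $\lfloor\phi p\rfloor$ items. W.h.p., the number of defectives among the others is within $k^{2/3}$ of $(1-\phi)k$. By the last remark of Section \ref{sec:algo}, these defectives can be found using $((1-\phi)\bar c(\theta)+o(1))k\log p$ tests and $o(p)$ reused items.

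The number of defectives among the items set aside is then known. The algorithm of \cite{Sca19} finds them using $(\phi\,\cS(\theta)+o(1))k\log p$ tests. The coefficient of $k\log p$ in \eqref{eq:reuse} is $(1-\phi)\bar c(\theta)+\phi/D$, and $\cS(\theta)-\frac1D\le\frac{1-\theta}C$, which gives the claim.

\begin{thebibliography}{99}

\bibitem{Sca19}
J.~Scarlett, ``An efficient algorithm for capacity-approaching noisy adaptive group testing,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2019, arXiv:1911.02764.

\bibitem{Dor43}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Stats.}, vol.~14, no.~4, pp. 436--440, 1943.

\bibitem{Hwa72}
F.~Hwang, ``A method for detecting all defective members in a population by group testing,'' \emph{J. Amer. Stats. Assoc.}, vol.~67, no. 339, pp. 605--608, 1972.

\bibitem{Bal13}
L.~Baldassini, O.~Johnson, and M.~Aldridge, ``The capacity of adaptive group testing,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2013, pp. 2676--2680.

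\bibitem{Sca18}
J.~Scarlett, ``Noisy adaptive group testing: Bounds and algorithms,'' \emph{IEEE Trans. Inf. Theory}, 2019, arXiv:1803.05099.

\bibitem{Hin24}
L.~Hintze, L.~Krieg, O.~Scheftelowitsch, and H.~Zhu, ``Noisy linear group testing: Exact thresholds and efficient algorithms,'' 2024, arXiv:2411.03839.

\bibitem{Sca16}
J.~Scarlett and V.~Cevher, ``Phase transitions in group testing,'' in \emph{Proc. ACM-SIAM Symp. Disc. Alg. (SODA)}, 2016.

\bibitem{Coj24}
A.~Coja-Oghlan, M.~Hahn-Klimroth, L.~Hintze, D.~Kaaser, L.~Krieg, M.~Rolvien, and O.~Scheftelowitsch, ``Noisy group testing via spatial coupling,'' 2024, arXiv:2402.02895.

\bibitem{Che24}
J.~Chen and J.~Scarlett, ``Exact thresholds for noisy non-adaptive group testing,'' 2024, arXiv:2401.04884.

\bibitem{McM25}
D.~McMorrow and J.~Scarlett, ``Optimal non-adaptive group testing with one-sided error guarantees,'' 2025, arXiv:2506.10374.

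\bibitem{Teo22}
B.~Teo and J.~Scarlett, ``Noisy adaptive group testing via noisy binary search,'' \emph{IEEE Trans. Inf. Theory}, 2022, arXiv:2106.12193.

\bibitem{Gan19}
V.~Gandikota, E.~Grigorescu, S.~Jaggi, and S.~Zhou, ``Nearly optimal sparse group testing,'' \emph{IEEE Trans. Inf. Theory}, 2019, arXiv:1708.03429.

\bibitem{Cai17}
S.~Cai, M.~Jahangoshahi, M.~Bakshi, and S.~Jaggi, ``Efficient algorithms for noisy group testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~4, pp. 2113--2136, 2017.

\bibitem{Ald19}
M.~Aldridge, ``Individual testing is optimal for nonadaptive group testing in the linear regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~4, pp. 2058--2061, 2019.

\bibitem{Cha14}
C.~L. Chan, S.~Jaggi, V.~Saligrama, and S.~Agnihotri, ``Non-adaptive group testing: Explicit bounds and novel algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp. 3019--3035, 2014.

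\bibitem{Bou13}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{Den01}
M.~Denuit, J.~Dhaene, and C.~Ribas, ``Does positive dependence between individual risks increase stop-loss premiums?'' \emph{Insurance: Math. Econ.}, vol.~28, no.~3, pp. 305--308, 2001.

\bibitem{Sha67}
C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Inf. Control}, vol.~10, no.~1, pp. 65--103, 1967.

\end{thebibliography}

\end{document}
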